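# Blind Source Separation—Efficiency at Every Subexponential Confidence Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fisher efficiency describes the errors that an estimator makes with a fixed probability. We study errors whose probability $\delta$ tends to zero with the sample size $n$. The model is a noiseless square mixture of a fixed number of independent iid sources with finite variances and finite Fisher informations, at most one of them Gaussian. Errors are measured up to the scale and order of the sources. We prove four results.**

1) **One equivariant estimator, which uses neither the source laws nor $\delta$, has error quantiles asymptotically equal to the Gaussian quantiles given by the Cramér–Rao bound, whenever $\delta\le1/2$ and $\log(1/\delta)=o(n)$.**
2) **No estimator has asymptotically smaller worst-case quantiles, even if it is given the source laws and $\delta$.**
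3) **When $\log(1/\delta)$ is of order $n$, ignorance of the source laws can cost an arbitrarily large factor.**
4) **The bound for the same estimator persists, with explicit additional terms, under a small Hellinger misspecification and a small fraction of adversarial outliers.**

***Index Terms*—Adaptive estimation, Bahadur efficiency, blind source separation, independent component analysis, large deviations, robustness.**

## I. Introduction

Amari and Cardoso [1] treated blind source separation as a semiparametric problem and found its efficient score. Their efficiency theorem [1, Th. 3] states that the estimating equation built from this score gives an asymptotically best estimator. The score involves the true source densities, and the conclusion concerns only the limiting Gaussian law. Later work removed the need to know the densities. The present paper determines how far into the tails of the error distribution efficiency can be maintained without knowing them.

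We observe $n$ independent copies of
$$x=As,$$
where $A$ is an unknown invertible $m\times m$ matrix and $s$ has independent components with unknown joint law $r$. An estimate $\hat W$ of $A^{-1}$ is judged by its crosstalk $\chi$, the off-diagonal part of $\hat WA$ after the rows have been ordered and scaled. For an efficient estimator, $\sqrt n\,\chi$ converges in law to a Gaussian vector $Z$ whose covariance is the Cramér–Rao bound. If $z_r(\delta)$ is the $(1-\delta)$-quantile of $\|Z\|$, then
$$\Pr\left\{\|\chi\|>(1+\eta)\frac{z_r(\delta)}{\sqrt n}\right\}\le\delta \tag{1.1}$$
for fixed $\eta,\delta$ and large $n$.

The limit law says nothing about $\delta=n^{-10}$ or $\delta=e^{-n/\log n}$. Nor can the usual approximation of $\chi$ by an average of efficient scores give (1.1) at all such levels. If a source has a power-law tail, a single observation moves that average by a constant with only polynomially small probability.

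Chen and Bickel [11] attained the limit law with unknown densities by estimating the scores with splines, under further smoothness and tail conditions. Rank methods [17], [19] are efficient at chosen densities. Starck [22] obtains the efficient limit law by optimally weighting characteristic-function equations, with the regularization of Carrasco and Florens [9]. His construction is the closest to ours. These results concern fixed $\delta$. Auddy and Yuan [3] give rate-optimal finite-sample bounds, with unspecified constants, for sources with more than eight moments and nonzero excess kurtosis.

Tail efficiency goes back to Bahadur [5]; see also [20] for parametric models. Sharp tail constants are known for estimating a mean [10], [21] and, in terms of a smoothed Fisher information, a center of symmetry [16]. Those estimators are tuned to $\delta$. Limits to adaptation in such problems are studied in [13] and [14]. To our knowledge, no corresponding sharp result is available for source separation.

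Assume that $m$ is fixed, that the sources have finite variances and Fisher informations, and that at most one is Gaussian. We prove the following.

1) A single estimator satisfies (1.1) for all $e^{-cn}\le\delta\le1/2$, where $c>0$ depends on $\eta$, $r$ and the norm, but not on $A$ (Theorem 1). It is efficient in the senses of Fisher, of moderate deviations, and of Bahadur (Corollary 1).
2) The factor $1+\eta$ cannot be replaced by $1-\eta$, even when $r$ and $\delta$ are known (Theorem 2).
3) Among levels with $\log(1/\delta)=O(n)$, blind estimation can match estimation with known source laws, for all such sources, if and only if $\log(1/\delta)=o(n)$ (Theorem 3 and Corollary 2).
4) A small Hellinger misspecification adds a linear term to the bound, with the best constant when $\delta$ is small. A small fraction $\alpha$ of outliers adds $\alpha$ times a factor that can be made to grow arbitrarily slowly as $\alpha\to0$. No efficient estimator can keep that factor bounded (Theorems 1, 2 and 4).

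Several ingredients are borrowed. Hilbert-space contrasts of independence appear in [4] and [15], Gaussian damping in [2], and equivariant multiplicative updates in [8]. The Hellinger approach to robustness is Beran's [6]. Setting a ridge parameter from the residual is a device of the Levenberg–Marquardt method [24]. Our main observation is that this device makes one estimator efficient at all scales of deviation at once.

## II. The Model and the Measure of Error

### A. Sources and Efficient Score

Fix $m\ge2$. We call $r=r_1\otimes\cdots\otimes r_m$ *regular* if the following conditions hold.

1) Each $r_j$ has mean zero, finite variance $v_j$, and an absolutely continuous density with $J_j=E[\varphi_j(s_j)^2]<\infty$, where $\varphi_j=-r_j'/r_j$.
2) At most one $r_j$ is Gaussian.
3) $E[\exp(-s_j^2)]=1/2$ for each $j$.

The third condition only fixes the scales. We write $P_{A,r}$ for the law of $As$, and $Qf$ for the expectation of $f$ under a law $Q$.

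Let $\Theta$ be the space of $m\times m$ matrices with zero diagonal, identified with $\mathbb R^p$, $p=m(m-1)$. Up to sign, the off-diagonal efficient score of [1] is the $\Theta$-valued function
$$u_{ij}(s)=\varphi_i(s_i)s_j,\qquad i\ne j.$$
Its covariance matrix $G$ is block diagonal, with the block
$$\begin{pmatrix}J_iv_j&1\\1&J_jv_i\end{pmatrix}$$
for each pair $i<j$. Since $J_jv_j\ge1$, with equality only for a Gaussian law, $G$ is positive definite. Put
$$V=G^{-1},\qquad \psi=Vu.$$

A *compact class* $\mathcal K$ is a set of regular laws that is compact for weak convergence and on which all $v_j$ and $J_j$ are continuous. Any single regular law forms such a class.

### B. Crosstalk and Gaussian Quantiles

Given a square matrix $H$, order its rows so as to maximize $\prod_i|H_{ii}|$, with a fixed rule for ties. Define $\chi(H)\in\Theta$ by
$$\chi(H)_{ij}=H_{ij}/H_{ii},\qquad i\ne j.$$
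If the maximum is zero, the crosstalk is infinite. The error of $\hat W$ is $\chi(\hat WA)$. The scales of the sources, being a convention, are not estimated. An estimator is *Fisher efficient* at $(A,r)$ if
$$\chi(\hat WA)=-\frac1n\sum_{t=1}^n\psi(s(t))+o_P(n^{-1/2}). \tag{2.1}$$

Fix an arbitrary norm $\|\cdot\|$ on $\Theta$. Euclidean, Hilbert and operator norms are written $|\cdot|$. For $Z\sim N(0,V)$ and $0<\delta\le1/2$, define
$$\Pr\{\|Z\|>z_r(\delta)\}=\delta,\qquad \sigma_r=\max_{\theta^TG\theta\le1}\|\theta\|.$$
Equivalently, $\sigma_r^2$ is the maximum of $a^TVa$ over the dual unit ball. Throughout,
$$\ell=\log(1/\delta),\qquad \tau=\sqrt{\ell/n}.$$
The variable $\|Z\|/\sigma_r$ lies between the absolute value of a standard normal variable and the length of a standard normal vector in $\mathbb R^p$. Hence, uniformly in $r$,
$$z_r(\delta)\ge c_0\sigma_r\sqrt\ell,\qquad \lim_{\delta\to0}\frac{z_r(\delta)}{\sigma_r\sqrt{2\ell}}=1, \tag{2.2}$$
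with an absolute constant $c_0>0$.

## III. Construction of the Estimator

### A. Damped Moments

Let $\mathcal H$ be the Hilbert space of square-summable arrays indexed by $k\in\{0,1,\dots\}^m$. In multi-index notation, put
$$\Phi(y)=e^{-|y|^2}\left(y^k/\sqrt{k!}\right)_k\in\mathcal H.$$
Then $\langle\Phi(y),\Phi(y')\rangle=\exp(-|y|^2-|y'|^2+y^Ty')$. Differentiating this kernel shows that the norm of each derivative of $\Phi$ is at most a polynomial in $|y|$ times $e^{-|y|^2/2}$. For a finite signed measure $\nu$,
$$\int\Phi\,d\nu=0\quad\Longrightarrow\quad\nu=0, \tag{3.1}$$
because the Fourier transform of $e^{-|y|^2}\nu$ is then entire with zero Taylor series.

Define a continuous homogeneous polynomial map $R:\mathcal H\to\mathcal H$ by
$$R(M)_k=M_0^{m-1}M_k-\prod_{j=1}^mM_{k_je_j},$$
where $e_j$ is the $j$th unit vector. For a matrix $W$ and a law $Q$, put
$$M(W,Q)=Q[\Phi(Wx)],\qquad \Psi(W,Q)=R(M(W,Q)).$$

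*Lemma 1:* $\Psi(W,Q)=0$ if and only if $y=Wx$ has independent components under $Q$.

*Proof:* Multiply the law of $y$ by $e^{-|y|^2}/M_0$. The resulting probability is a product law exactly when the original one is. The equation $\Psi=0$ says that it has the same moments as the product of its marginals. Both of these laws have entire Fourier transforms, so they are determined by their moments. ∎

### B. The Pilot

Let $\mathcal W(Q)$ be the set of $m\times m$ matrices whose rows $w_j$ satisfy
$$Q[\exp\{-(w_jx)^2\}]=1/2.$$
If this set is empty or unbounded, the procedure returns the zero matrix. Otherwise it is compact, and a *pilot* is a minimizer $W$ of $|\Psi(W,Q)|$ over it. The minimum value $\rho$ is the *residual*.

### C. A Newton Step Regularized by the Residual

At a pair $(W,Q)$, with $y=Wx$ and $M=M(W,Q)$, define
$$\zeta(y)=R'(M)\Phi(y),\qquad \Gamma=Q[\zeta(y)\otimes\zeta(y)],\qquad D\theta=Q[\nabla\zeta(y)\,\theta y].$$
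Here $\Gamma$ is a positive semidefinite operator on $\mathcal H$, and $D:\Theta\to\mathcal H$ is the derivative of $\theta\mapsto\Psi((I+\theta)W,Q)$ at zero. If $D$ is injective and $0<\lambda\le1$, put
$$G_\lambda=D^*(\Gamma+\lambda)^{-1}D,\qquad L_\lambda=G_\lambda^{-1}D^*(\Gamma+\lambda)^{-1}.$$
These operators satisfy
$$L_\lambda D=I,\qquad L_\lambda(\Gamma+\lambda)L_\lambda^*=G_\lambda^{-1},\qquad G_\lambda\ge\frac{D^*D}{|\Gamma|+1}. \tag{3.2}$$

Choose once and for all a nondecreasing function $\Lambda:(0,\infty)\to(0,1]$ that is constant on each interval $(2^{-2^{k+1}},2^{-2^k}]$, $k\ge0$, and satisfies
$$\lim_{\rho\to0}\Lambda(\rho)=0,\qquad \Lambda(\rho)\ge\min(1,\rho^{1/8}). \tag{3.3}$$
One example takes the value $\min(1,2^{3-k})$ on the $k$th interval and $1$ for $\rho>1/2$. The convergence to zero may be as slow as desired.

With all quantities evaluated at the pilot, set
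$$T(Q)=\{I-L_{\Lambda(\rho)}\Psi(W,Q)\}W. \tag{3.4}$$
If $\rho=0$ or $D$ is not injective, set $T(Q)=W$.

Our estimator $\hat W_n$ is $T$ applied to the empirical distribution. Among several pilots we choose the one with lexicographically smallest $(Wx(1),\dots,Wx(n))$. Every step depends only on the outputs $Wx(t)$, so $\hat W_n$ is equivariant. In particular, the law of its crosstalk under $P_{A,r}$ does not depend on $A$.

The reason for using the residual is the following. If the empirical distribution deviates from the truth by $\varepsilon$, the Newton step can be linearized when $\lambda$ exceeds a power of $\varepsilon$. We cannot observe $\varepsilon$. However, either $\rho\ge\varepsilon^2$ and $\Lambda(\rho)$ is large enough, or $\rho<\varepsilon^2$ and the step is negligible.

## IV. Expansion of the Estimator

In this section $A=I$ and $P=r$ belongs to a compact class $\mathcal K$. The symbols $\zeta,\Gamma,D,G_\lambda,L_\lambda$ refer to the pair $(I,P)$. Their values at a pilot carry hats. Constants $C$ and $O(\cdot)$ terms are uniform over $\mathcal K$.

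### A. Bounded Approximations of the Efficient Score

Put $\psi_\lambda=L_\lambda\zeta$.

*Lemma 2:* The operator $D$ is injective, uniformly over $\mathcal K$, and
$$P\psi_\lambda=0,\qquad \sup_s|\psi_\lambda(s)|\le C\lambda^{-1/2}.$$
As $\lambda\to0$, we have $P|\psi_\lambda-\psi|^2\to0$ uniformly over $\mathcal K$.

*Proof:* Homogeneity and Lemma 1 give $P\zeta=R'(M)M=mR(M)=0$. Integration by parts gives
$$D\theta=P[\zeta\,u^T\theta].$$
Since $\theta^TG_\lambda\theta$ is the supremum over $a\in\mathcal H$ of $2\langle a,D\theta\rangle-\langle a,(\Gamma+\lambda)a\rangle$, it follows that
$$\theta^T(G-G_\lambda)\theta=\inf_{a\in\mathcal H}\left\{P(u^T\theta-\langle a,\zeta\rangle)^2+\lambda|a|^2\right\}. \tag{4.1}$$

We show that each $u_{ij}$ is an $L^2(P)$ limit of functions $\langle a,\zeta\rangle$. Let each of $f_1,\dots,f_m$ be $e^{-y^2}$ times a polynomial in one variable $y$. Choose $a$ so that $\langle a,\Phi(s)\rangle=\prod_lf_l(s_l)$. Then $\langle a,R(M)\rangle$ is $M_0^{m-1}\langle a,M\rangle$ minus a product of $m$ linear forms in $M$. At $M(I,P)$, the $l$th form is a multiple of $E[f_l(s_l)]$.

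If $f_i$ and $f_j$ have mean zero, both $\langle a,M\rangle$ and the derivative of that product vanish. Therefore
$$\langle a,\zeta(s)\rangle=M_0^{m-1}\prod_lf_l(s_l).$$
By the one-dimensional case of (3.1), the available $f_l$ are dense in $L^2(r_l)$. Subtracting multiples of $e^{-y^2}$ shows that those of mean zero are dense among functions of mean zero. Letting $f_i\to\varphi_i$, $f_j\to s_j$, and the other factors tend to $1$ gives the required approximation.

By (4.1), $G_\lambda$ increases to $G$ as $\lambda\to0$. In particular, $D$ is injective. The operators $D$ and $\Gamma$ are built from expectations of bounded continuous Hilbert-valued functions, so they are norm-continuous in $r$. Compactness makes the injectivity uniform, and Dini's theorem makes $G_\lambda\to G$ uniform.

By (3.2), $|L_\lambda|\le C\lambda^{-1/2}$, which bounds $\psi_\lambda$. Also $P[\psi_\lambda u^T]=I$ and $P[\psi_\lambda\psi_\lambda^T]\le G_\lambda^{-1}$. Hence
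$$P|\psi_\lambda-\psi|^2\le\operatorname{tr}(G_\lambda^{-1}-V)\to0.\qquad∎$$

### B. Deterministic Expansion

Measure the deviation of an arbitrary law $Q$ from $P$ by
$$\xi(Q)=\sup_w\left|(Q-P)e^{-(wx)^2}\right|+|(Q-P)\Phi|+|(Q-P)[\Phi\otimes\Phi]|+\sum_{i,j}|(Q-P)[x_j\partial_i\Phi]|,$$
with the Hilbert–Schmidt norm in the third term. Write $\Delta^\circ$ for the off-diagonal part of a matrix $\Delta$.

*Lemma 3:* If $\xi(Q)\le\varepsilon$ and $\varepsilon$ is small enough, then a pilot exists and $\rho\le C\varepsilon$. After a signed permutation of its rows, every pilot has the form $W=I+\Delta$, where $|\Delta|\le C\varepsilon$ and
$$\Psi(W,Q)=Q\zeta+D\Delta^\circ+O(\varepsilon^2). \tag{4.2}$$
Moreover, $|\hat D-D|+|\hat\Gamma-\Gamma|\le C\varepsilon$.

*Proof:* Near $W=I$, the derivatives of $W\mapsto\Phi(Wx)$ are bounded uniformly in $x$. Also $\Psi(W,P)=0$ for all diagonal $W$, so its derivative in diagonal directions is zero. Taylor's formula therefore gives, for every small $\Delta$,
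$$\Psi(I+\Delta,Q)=Q\zeta+D\Delta^\circ+O(\varepsilon^2+|\Delta|^2),\qquad |Q\zeta|\le C\varepsilon. \tag{4.3}$$

The function $F_j(d)=E[\exp(-d^2s_j^2)]$ equals $1/2$ at $d=1$. Its derivative on $[1/2,2]$ is negative and uniformly bounded away from zero. By the intermediate value theorem, $\mathcal W(Q)$ contains a diagonal matrix $I+O(\varepsilon)$. At that matrix $|\Psi|\le C\varepsilon$.

Next consider any sequence of pairs $(r,Q)$ with $\xi(Q)\to0$. Along a subsequence, $r$ converges to some $r_\infty\in\mathcal K$. The coordinates of $\Phi$ vanish at infinity, so by (3.1) every vague limit of $Q$ is $r_\infty$. Thus $Q\to r_\infty$ weakly.

Since $r_\infty$ gives no mass to hyperplanes, $Q[e^{-(wx)^2}]\to0$ along any accompanying sequence with $|w|\to\infty$. The sets $\mathcal W(Q)$ are therefore eventually uniformly bounded. Pilots then exist, and $\rho\le C\varepsilon$.

Any limit $W_\infty$ of pilots belongs to $\mathcal W(r_\infty)$ and satisfies $\Psi(W_\infty,r_\infty)=0$. The components of $W_\infty s$ are independent and nondegenerate, so $W_\infty$ is invertible. The identifiability theorem [12] says that an invertible matrix preserving the independence of nondegenerate sources, at most one of them Gaussian, is a scaled permutation. Our normalization makes it a signed permutation. Hence, for small $\varepsilon$, every pilot is uniformly close to a signed permutation.

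A signed permutation of $y$ acts on $\Phi(y)$ by an isometry of $\mathcal H$ that commutes with $R$. It therefore maps pilots to pilots and applies the same signed permutation to (3.4). We may thus assume $W=I+\Delta$ with $\Delta$ small.

Equation (4.3) and the injectivity of $D$ give $|\Delta^\circ|\le C(\varepsilon+|\Delta|^2)$. Since $P|s|\le C$, the normalization of the $j$th row gives
$$|F_j(1+\Delta_{jj})-1/2|\le\varepsilon+C|\Delta^\circ|.$$
Together these imply $|\Delta|\le C\varepsilon$, and (4.2) follows. Finally, the expectations defining $\hat D$ and $\hat\Gamma$ are Lipschitz in $W$ near $I$. At $W=I$ they differ from their values under $P$ by $O(\xi(Q))$. ∎

*Lemma 4:* For small $\varepsilon>0$, the set
$$\mathcal L(\varepsilon)=\{\Lambda(a):\varepsilon^2\le a\le\varepsilon^{1/2}\}$$
has at most three elements, each at least $\varepsilon^{1/4}$. If $\xi(Q)\le\varepsilon$, then for some $\lambda\in\mathcal L(\varepsilon)$,
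$$\chi(T(Q))=-Q\psi_\lambda+O(\varepsilon^{5/4}). \tag{4.4}$$

*Proof:* The function $\log_2\log_2(1/a)$ varies by $2$ over the stated range. This and (3.3) give the first assertion.

By Lemma 3 and (3.2), $|\hat G_\lambda^{-1}|\le C$ and $|\hat L_\lambda|\le C\lambda^{-1/2}$ for all $\lambda\le1$. The resolvent identity gives
$$|(\hat\Gamma+\lambda)^{-1}-(\Gamma+\lambda)^{-1}|+|\hat G_\lambda^{-1}-G_\lambda^{-1}|\le C\varepsilon\lambda^{-2},$$
and hence
$$|\hat L_\lambda-L_\lambda|\le C\varepsilon\lambda^{-3}. \tag{4.5}$$

The step $\vartheta=\hat L_{\Lambda(\rho)}\Psi$, understood as zero if $\rho=0$, satisfies $|\vartheta|\le C\rho^{15/16}\le C\varepsilon^{15/16}$. Since $T(Q)=(I-\vartheta)(I+\Delta)$,
$$\chi(T(Q))=\Delta^\circ-\vartheta+O(\varepsilon^{15/8}).$$

Take $\lambda=\Lambda(\max(\rho,\varepsilon^2))$, which belongs to $\mathcal L(\varepsilon)$. If $\rho\ge\varepsilon^2$, then $\vartheta=\hat L_\lambda\Psi$. If $\rho<\varepsilon^2$, both $\vartheta$ and $\hat L_\lambda\Psi$ are $O(\varepsilon^{15/8})$. In either case, (4.2) and (4.5) give
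$$\vartheta=Q\psi_\lambda+\Delta^\circ+O(\varepsilon^2\lambda^{-3}+\varepsilon^{15/8}).$$
As $\lambda\ge\varepsilon^{1/4}$, this proves (4.4). ∎

### C. Stochastic Expansion

We now allow two departures from the model. A sample is *$(h,\alpha)$-perturbed* from $P$ if it is obtained as follows. First, $n$ points are drawn independently from a law $Q$ with
$$\int(\sqrt{dQ}-\sqrt{dP})^2\le h^2.$$
Then an adversary who sees these points replaces at most $\alpha n$ of them. Let $Q_n$ and $\tilde Q_n$ be the empirical distributions before and after the replacement. Put
$$\omega(\alpha)=\alpha/\sqrt{\Lambda(\alpha^2)},\qquad\omega(0)=0.$$

Let $g$ be a real function with $Pg=0$ and $|g|\le B$. Writing $\sqrt{dQ}=\sqrt{dP}+(\sqrt{dQ}-\sqrt{dP})$ gives
$$|Qg|\le2h(Pg^2)^{1/2}+Bh^2,\qquad (Qg^2)^{1/2}\le(Pg^2)^{1/2}+Bh. \tag{4.6}$$
We use Bernstein's inequality [7] in the form
$$\Pr\left\{|Q_ng-Qg|>\sqrt{2y\,Qg^2/n}+2By/n\right\}\le2e^{-y}. \tag{4.7}$$

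*Lemma 5:* Let $b\ge1$ and $\kappa>0$. For each sufficiently small $\mu>0$ there is $c>0$ with the following property. If $0<\delta\le1/2$ and $\tau+h+\alpha\le c$, then with probability at least $1-\delta^b$,
$$\|\chi(\hat W_n)+Q_n\psi_\mu\|\le\kappa(\tau+h)+C\omega(\alpha).$$
The constant $C$ depends only on $\mathcal K$ and the norm.

*Proof:* Put $b'=b+\log_2(1+6p)$, so that $(1+6p)\delta^{b'}\le\delta^b$.

The last three terms of $\xi$ involve means of bounded Hilbert-valued functions. In the first, $e^{-(wx)^2}$ is an average of indicators of slabs, and slabs form a Vapnik–Chervonenkis class. The variance formula and the $O(n^{-1/2})$ bound for the expected discrepancy of such a class [7] give
$$E[\xi(Q_n)]\le C(n^{-1/2}+h).$$
Changing one observation changes $\xi(Q_n)$ by at most $C/n$. By the bounded differences inequality [7], there is $K=K(b')\ge1$ such that, with probability at least $1-\delta^{b'}$,
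$$\xi(\tilde Q_n)\le\varepsilon:=K(\tau+h+\alpha).$$
On this event, Lemma 4 applies to $\tilde Q_n$ with the deterministic set $\mathcal L(\varepsilon)$. Every $\lambda$ in that set is at least $\Lambda(\varepsilon^2)$, and $\varepsilon\ge\alpha$. Lemma 2 therefore gives
$$\|(\tilde Q_n-Q_n)\psi_\lambda\|\le C\omega(\alpha).$$

It remains to replace $\lambda$ by $\mu$. For small $c$, all elements of $\mathcal L(\varepsilon)$ are below $\mu$. Let $g$ be one of the at most $3p$ coordinates of the functions $\psi_\lambda-\psi_\mu$, $\lambda\in\mathcal L(\varepsilon)$. By Lemma 2,
$$|g|\le B:=C\varepsilon^{-1/8},\qquad (Pg^2)^{1/2}\le d(\mu),$$
where $d(\mu)\to0$ as $\mu\to0$. Apply (4.6), and (4.7) with $y=b'\ell$. Outside an event of probability $6p\delta^{b'}$, all these coordinates satisfy
$$|Q_ng|\le2h\,d(\mu)+Bh^2+\sqrt{2b'}\,\tau\{d(\mu)+Bh\}+2Bb'\tau^2.$$

For small $\mu$, the terms containing $d(\mu)$ contribute at most $\kappa(\tau+h)/2$ to the norm. Since $B(\tau+h)\le C\varepsilon^{7/8}$, the other terms and the remainder in (4.4) contribute at most $\kappa(\tau+h)/2+\alpha$ once $c$ is small. Finally, $\alpha\le\omega(\alpha)$. ∎

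## V. Efficiency at All Subexponential Levels

### A. Error of the Estimator

*Theorem 1:* Let $\mathcal K$ be a compact class of regular laws, and let $\eta>0$. There is $c>0$ such that the following holds for all $r\in\mathcal K$, all invertible $A$, and all $n$, $0<\delta\le1/2$ and $h,\alpha\ge0$ with
$$\sqrt{\log(1/\delta)/n}+h+\alpha\le c.$$
For every sample that is $(h,\alpha)$-perturbed from $P_{A,r}$, with probability at least $1-\delta$,
$$\|\chi(\hat W_nA)\|\le(1+\eta)\left\{\frac{z_r(\delta)}{\sqrt n}+2\sigma_rh\right\}+C\omega(\alpha). \tag{5.1}$$
Here $C$ depends only on $\mathcal K$ and the norm. Moreover, $\hat W_n$ is Fisher efficient at every $(A,r)$ with $r$ regular.

*Proof:* By equivariance, take $A=I$. For (2.1), apply Lemma 5 with $h=\alpha=0$ and $\delta=1/2$. Then $b$ may be taken arbitrarily large, and both $\kappa$ and
$$nE|Q_n(\psi_\mu-\psi)|^2=P|\psi_\mu-\psi|^2$$
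arbitrarily small. This proves Fisher efficiency.

Suppose that (5.1), with the constant $C$ of Lemma 5, fails for every $c$. Then there is a sequence of counterexamples with $\tau+h+\alpha\to0$, and hence $n\to\infty$. Pass to a subsequence along which $r\to r_\infty\in\mathcal K$ and $\delta\to\delta_0\in[0,1/2]$. Let $Z$ be the Gaussian vector belonging to $r_\infty$.

If $\delta_0=0$, take $b=2$. Otherwise put
$$\delta_1=\Pr\{\|Z\|\ge(1+\eta/4)z_{r_\infty}(\delta_0)\}<\delta_0,$$
and take $b$ with $\delta_0^b<\delta_0-\delta_1$. Fix a small $\kappa>0$. Choose $\mu$ as in Lemma 5, and so small that $P[\psi_\mu\psi_\mu^T]\le(1+\kappa)^2V$ on $\mathcal K$.

The functions $\psi_\mu$ are uniformly bounded along the sequence. Applying (4.6) to $a^T\psi_\mu$ over the dual unit ball gives
$$\|Q\psi_\mu\|\le2(1+\kappa)\sigma_rh+O(h^2).$$
Put $S_n=\sqrt n(Q_n-Q)\psi_\mu$. If $\kappa$ is small enough in terms of $\eta$ and $\mathcal K$, Lemma 5 and (2.2) show that the failure probability of (5.1) is eventually at most
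$$\delta^b+\Pr\{\|S_n\|>(1+\eta/2)z_r(\delta)\}. \tag{5.2}$$

Suppose $\delta_0>0$. By the central limit theorem for bounded triangular arrays, every limit law of $S_n$ is centered Gaussian, with covariance at most that of $(1+\kappa)Z$. For small $\kappa$, Anderson's inequality [23, Ch. 8] bounds the upper limit of (5.2) by $\delta_0^b+\delta_1<\delta_0$. This is a contradiction.

Suppose $\delta_0=0$. Choose a finite subset $\mathcal A$ of the dual unit ball such that $\|\theta\|\le(1+\kappa)\max_{a\in\mathcal A}a^T\theta$ for all $\theta$. Apply (4.7) to each $a^T\psi_\mu$ with $y=\ell+\log(4\,\#\mathcal A)$. We have $y/\ell\to1$ and $y/\sqrt n=o(\sqrt\ell)$. Thus, with probability at least $1-\delta/2$,
$$\|S_n\|\le\{(1+\kappa)^2+o(1)\}\sigma_r\sqrt{2\ell}.$$
For small $\kappa$, (2.2) now bounds (5.2) eventually by $\delta^2+\delta/2\le\delta$. This is again a contradiction. ∎

The estimator does not depend on $r,\mathcal K,\delta,\eta,h,\alpha$ or the norm. For the example following (3.3), $\omega(\alpha)$ is of order $\alpha\sqrt{\log(1/\alpha)}$. A slower choice of $\Lambda$ makes $\omega(\alpha)/\alpha$ grow as slowly as desired.

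### B. A Matching Lower Bound

*Theorem 2:* Let $r$ be regular and $0<\eta<1$. There is $c>0$ with the following property. Suppose that $0<\delta\le1/2$, that $\tau+h\le c$, and that either $h=0$ or $\delta\le c$. For every estimator $\tilde W$, which may depend on $r$, $\delta$ and $h$, there are an invertible $A$ and a sample $(h,0)$-perturbed from $P_{A,r}$ such that
$$\Pr\left\{\|\chi(\tilde WA)\|>(1-\eta)\left(\frac{z_r(\delta)}{\sqrt n}+2\sigma_rh\right)\right\}>\delta. \tag{5.3}$$

*Proof:* Let $A_\theta=\prod_{i\ne j}(I+\theta_{ij}e_ie_j^T)$, with the factors in a fixed order, and let $p_\theta$ be the density of $A_\theta s$. Each factor acts on $L^2(\mathbb R^m)$ as a strongly continuous unitary group. The orbit of $\sqrt{p_0}$ under this group has the $L^2$ derivative $-x_j\partial_i\sqrt{p_0}=u_{ij}\sqrt{p_0}/2$. Telescoping the product gives
$$\sqrt{p_\theta}=\sqrt{p_0}+\tfrac12(u^T\theta)\sqrt{p_0}+o(|\theta|)\quad\text{in }L^2. \tag{5.4}$$

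Put $\tilde\theta=-\chi(\tilde W)$, or zero if this is infinite. Since $A_\theta=I+\theta+O(|\theta|^2)$, for small $y$ and $\theta$,
$$\|\chi(\tilde WA_\theta)\|\le y\quad\Longrightarrow\quad\|\tilde\theta-\theta\|\le y+C(y+|\theta|)^2. \tag{5.5}$$
Suppose the theorem fails. Take a sequence of counterexamples with $c\to0$ and $\delta\to\delta_0$.

If $\delta_0>0$, then eventually $h=0$. Under (5.4), the local asymptotic minimax theorem [23, Th. 8.11] states that, for every $a>0$,
$$\sup_F\liminf_n\max_{\sqrt n\theta\in F}\Pr\nolimits_\theta\{\sqrt n\|\tilde\theta-\theta\|>a\}\ge\Pr\{\|Z\|>a\},$$
where $F$ runs over the finite subsets of $\Theta$. For $a=(1-\eta/2)z_r(\delta_0)$, the right side exceeds $\delta_0$. With (5.5), this gives (5.3) eventually, a contradiction.

Let $\delta_0=0$. Along a subsequence, either $h/\tau\to0$ or $h/\tau$ is bounded away from zero. Put $h'=0$ in the first case and $h'=h$ in the second. Choose $\theta_*$ with $\theta_*^TG\theta_*=1$ and $\|\theta_*\|=\sigma_r$, and set
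$$d=(1-\eta/2)\sqrt2\,\tau,\qquad\theta_\pm=\pm\{d+(2-\eta)h'\}\theta_*.$$
Let $Q_\pm$ have density $q_\pm=p_{\pm d\theta_*}$. The Hellinger distance between $q_\pm$ and $p_{\theta_\pm}$ is zero in the first case. In the second it is $(1-\eta/2+o(1))h$, by (5.4). Thus $Q_\pm$ is an admissible sampling law for $A=A_{\theta_\pm}$.

We have $\|\theta_\pm\|=(1-\eta/2+o(1))\sigma_r(\sqrt2\tau+2h)$. By (2.2) and (5.5), the two events in (5.3) for $A_{\theta_+}$ and $A_{\theta_-}$ eventually cover the sample space.

We compare both laws with a truncation of $P=r$. Put $w_\pm=\sqrt{q_\pm/p_0}-1$ on $\{p_0>0\}$. By (5.4), $w_\pm/d$ converges in $L^2(P)$, so $P\{|w_\pm|>a\}=o(d^2)$ for each $a>0$. Let $a_n\to0$ slowly enough that
$$\Omega=\{p_0>0,\ |w_+|\le a_n,\ |w_-|\le a_n\}$$
satisfies $P(\Omega^c)=o(d^2)$. Then (5.4) gives $Q_\pm(\Omega^c)=o(d^2)$ and
$$\int_\Omega w_\pm^2\,dP=\frac{d^2}4+o(d^2),\qquad\int_\Omega(2w_\pm+w_\pm^2)\,dP=Q_\pm(\Omega)-P(\Omega)=o(d^2).$$
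Under $P'=P(\cdot\mid\Omega)$, the variable
$$\log\frac{dP'}{dQ_\pm}=-\log P(\Omega)-2\log(1+w_\pm)$$
therefore has mean $d^2/2+o(d^2)$ and variance $O(d^2)$. Since $nd^2\to\infty$, Chebyshev's inequality bounds the sum of $n$ independent copies by $(1+o(1))nd^2/2$ with probability at least $3/4$.

One of the two covering events has probability at least $1/2$ when sampling from $P'$. When sampling from the corresponding $Q_\pm$, its probability is at least
$$\tfrac14\exp\{-(1+o(1))(1-\eta/2)^2\ell\}.$$
This eventually exceeds $\delta=e^{-\ell}$, a contradiction. ∎

For an estimator $\tilde W$, let $q_n(\tilde W;r,\delta)$ be the supremum over $A$ of the $(1-\delta)$-quantile of $\|\chi(\tilde WA)\|$ under $P_{A,r}$. Let $q_n^*(r,\delta)$ be its infimum over all estimators, including those that use $r$ and $\delta$.

*Corollary 1:* Let $r$ be regular. If $\delta_n\le1/2$ and $\log(1/\delta_n)=o(n)$, then
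$$q_n(\hat W_n;r,\delta_n)\sim q_n^*(r,\delta_n)\sim z_r(\delta_n)/\sqrt n.$$
If $y_n\to0$ and $\sqrt n\,y_n\to\infty$, then under $P_{A,r}$, for every $A$,
$$\log\Pr\{\|\chi(\hat W_nA)\|>y_n\}\sim-\frac{ny_n^2}{2\sigma_r^2}. \tag{5.6}$$

*Proof:* The first assertion is Theorems 1 and 2 with $h=\alpha=0$. For the second, apply the first with $\ell=(1\pm\kappa)ny_n^2/(2\sigma_r^2)$, use (2.2) and equivariance, and let $\kappa\to0$. ∎

The sequence $y_n$ may tend to zero arbitrarily slowly. By a diagonal argument, (5.6) therefore includes Bahadur's iterated limit, in which first $n\to\infty$ and then $y\to0$. No moment beyond the second is required.

## VI. Limits of Adaptation and Robustness

### A. Exponentially Small Probabilities

The next theorem shows that the range of levels in Corollary 1 is sharp.

*Theorem 3:* Let $0<\kappa_1<\kappa_2<\infty$ and $K>1$. There are regular laws $r,r'$ and a number $y>0$ such that, for all large $n$ and all $e^{-\kappa_2n}\le\delta\le e^{-\kappa_1n}$,
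$$\max\{q_n^*(r,\delta),q_n^*(r',\delta)\}\le y/K,$$
whereas every estimator $\tilde W$ satisfies
$$\max\{q_n(\tilde W;r,\delta),q_n(\tilde W;r',\delta)\}\ge y.$$

*Proof:* We use sources concentrated near a shifted lattice. Choose an integer $N>e^{\kappa_2}$, put $N_j=N$ for $j\ge2$, and let $N_1\ge N$ be large. Let $\gamma\in\mathbb R^m$ be small, with $1,\gamma_1,\dots,\gamma_m$ linearly independent over $\mathbb Q$. Let $k_1,\dots,k_m$ be independent integer variables with
$$\Pr\{k_j=a\}=\frac1{2N_j+1}\left(1-\frac{3\gamma_ja}{N_j(N_j+1)}\right),\qquad |a|\le N_j.$$
Then $E[k_j]=-\gamma_j$, and every atom has mass at most $1/N$. Let $r$ be the law of
$$s=k+\gamma+(\beta U_1,\beta^2U_2,\dots,\beta^2U_m)^T,$$
where the $U_j$ are independent of each other and of $k$, with density $\cos^2(\pi a/2)$ on $[-1,1]$. Put $S=I+e_1e_2^T$. Define $r'$ in the same way with $\gamma'=S\gamma$, which has the same rational independence property.

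Both laws are regular after rescaling. For fixed $N_j$ and $\gamma$, the scale factors have finite positive limits as $\beta\to0$. They change crosstalk norms by bounded factors, so we may work with the unscaled sources.

*Unknown law.* Both $P_{S,r}$ and $P_{I,r'}$ are concentrated near $\mathbb Z^m+\gamma'$. Their integer parts $Sk$ and $k'$ are at total variation distance $O(N/N_1+|\gamma|)$. The distance between their continuous parts equals that between $(U_1+\beta U_2,U_2)$ and $(U_1,U_2)$, which tends to zero with $\beta$. We can therefore fix $N_1$ and $\gamma$ so that the two densities $f,f'$ satisfy $\int\min(f,f')\ge e^{-\kappa_1/2}$ for all small $\beta$. For large $n$,
$$\int\min(f^{\otimes n},f'^{\otimes n})\ge e^{-\kappa_1n/2}>2\delta.$$
If $\chi(\tilde W)$ is small, then $\chi(\tilde WS)$ is close to $\chi(S)\ne0$. Hence there is $y>0$, independent of $\beta$, such that the two crosstalks cannot both have norm at most $y$. The two failure probabilities add up to more than $2\delta$. This proves the second assertion.

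*Known law.* Given $r$, choose any $W$ for which all $Wx(t)$ lie in the support of $r$. The matrix $A^{-1}$ is one such choice.

An affine hyperplane contains $k$ with probability at most $1/N$, and the support of $k$ has finitely many subsets. Hence, for large $n$, the sampled vectors $k(t)$ contain $m+1$ affinely independent points except with probability $O(N^{-n})\le\delta$.

We claim that on this event $H=WA$ tends to $I$ as $\beta\to0$, uniformly in $n$, the sample and the choice of $W$. There are only finitely many possible configurations of these $m+1$ points. The corresponding source vectors span $\mathbb R^m$, uniformly for small $\beta$, and their images under $H$ are bounded. Thus $H$ is bounded.

Any limit $H_\infty$ maps $m+1$ affinely independent points of $\mathbb Z^m+\gamma$ into $\mathbb Z^m+\gamma$. Taking differences shows that $H_\infty$ has rational entries. It follows that $(H_\infty-I)\gamma\in\mathbb Q^m$, and rational independence forces $H_\infty=I$. This proves the claim.

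The same argument applies to $r'$. Taking $\beta$ small enough proves the first assertion. ∎

*Corollary 2:* Let $\delta_n\le1/2$ and $\log(1/\delta_n)=O(n)$. There is a sequence of estimators $\tilde W_n$ with
$$q_n(\tilde W_n;r,\delta_n)\le(1+o(1))\,q_n^*(r,\delta_n)\quad\text{for every regular }r$$
if and only if $\log(1/\delta_n)=o(n)$.

*Proof:* Sufficiency is Corollary 1. If the condition fails, $n^{-1}\log(1/\delta_n)$ stays in some interval $[\kappa_1,\kappa_2]\subset(0,\infty)$ along a subsequence. Apply Theorem 3 with $K=2$. ∎

### B. Outliers

The conflict between efficiency and bounded influence is classical [18]. Here it shows that $\omega(\alpha)$ in (5.1) cannot be replaced by $\alpha$ for any Fisher efficient estimator.

*Theorem 4:* Let $\tilde W_n$ be Fisher efficient at $(A,r)$, with $r$ regular. For every $K$ there are samples $(0,n^{-1/2})$-perturbed from $P_{A,r}$ such that
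$$\liminf_n\Pr\{\|\chi(\tilde W_nA)\|>Kn^{-1/2}\}\ge3/4.$$

*Proof:* The function $\psi=Vu$ is essentially unbounded. Indeed, if $s_2$ is unbounded, so is $u_{12}$. If $s_2$ is bounded, then $\varphi_2$ is unbounded, because $|r_2'|\le Cr_2$ would make $r_2$ positive everywhere. In that case $u_{21}$ is unbounded.

We may therefore choose a set $\Omega$ of positive probability for which $\|E[\psi\mid s\in\Omega]\|$ is arbitrarily large. Replace each observation independently, with probability $1/(2\sqrt n)$, by a draw of $As$ conditioned on $s\in\Omega$. Stop if the budget of $\sqrt n$ replacements is exhausted, which has probability tending to zero.

Without stopping, the observations are iid with density
$$1+\frac1{2\sqrt n}\left(\frac{1_\Omega(s)}{r(\Omega)}-1\right)$$
relative to $P_{A,r}$. By (2.1) and Le Cam's third lemma [23, Ch. 6], $\sqrt n\,\chi(\tilde W_nA)$ converges in law to $N(-\tfrac12E[\psi\mid s\in\Omega],V)$. A sufficiently large mean gives the result. ∎

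## VII. Conclusions

For noiseless square mixtures of regular sources, the efficient information of [1] governs the best attainable error quantiles at every level $\delta\le1/2$ with $\log(1/\delta)=o(n)$. One equivariant estimator attains all of them without knowing the sources or the level, and it tolerates small misspecification and a small fraction of outliers. When $\log(1/\delta)$ is of order $n$, no estimator can match the known-source accuracy for all regular sources.

The number of sources is fixed throughout, and the constant $c$ in Theorem 1 is not explicit. The pilot is defined by a global minimization, for which we claim no complexity bound.
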